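# A Short Proof of Indexability and of Whittle's Index Formula for Dynamic Multichannel Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhao proved that the restless bandit formed by partially observed two-state Markov channels is indexable, and they found Whittle's index in closed form under the discounted and average reward criteria. We give a short, self-contained proof of these results. After an affine rescaling of the value function, the subsidy for passivity enters the single-arm problem only as the retirement reward of a deterministic stopping problem. Comparing the two actions at the beliefs 0 and 1 shows that this reward increases with the subsidy, and indexability follows. The argument covers every discount factor and both signs of correlation at once, and it evaluates no policy. The same comparison gives a single formula for the index, whose limit solves the average reward problem.

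**Index Terms.** Restless multi-armed bandit, indexability, Whittle's index, Gilbert–Elliott channel, optimal stopping.

## I. Introduction

### A. Restless Multi-armed Bandit Problem

In the classical bandit problem an arm changes state only when it is played, and Gittins' index policy is optimal [1]. Whittle [2] allowed passive arms to change state as well. He proposed to pay a subsidy for leaving an arm passive, and to rank each state by the smallest subsidy at which passivity is optimal there. This ranking is meaningful when the arm is *indexable*, that is, when raising the subsidy never turns a passive state into an active one. Indexability can fail, because a higher subsidy raises the future value of both actions.

### B. Dynamic Multichannel Access

A user has $N$ independent channels, each of which moves between a good and a bad state as a Markov chain. In every slot the user senses $K$ channels and is rewarded for those found good. Each channel is a restless arm whose state is the conditional probability that it is good. Liu and Zhao [3, Theorems 1, 2 and 4] proved that these arms are indexable and computed the index under both reward criteria.

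### C. Main Results

We reprove these three theorems for the full range of parameters. The only outside result needed in the discounted case is the Bellman equation.

The value of the active action is an affine function of the belief. We choose the origin and unit of value so that it becomes the identity function. The value of the passive action then becomes

$$F_z(\omega)=\sup_{k\ge1}\{(1-\beta^k)z+\beta^kT^k\omega\},$$

where $\beta$ is the discount factor, $T$ is the belief update, and only the number $z$ depends on the subsidy $m$. Sensing a channel whose state is known gives no information. For $0\le m<1$ this forces

$$\frac{m}{1-m}=\frac{F_z(0)}{1-F_z(1)}.$$

Since $F_z$ increases with $z$, so do both $m$ and the passive set $\{\omega:F_z(\omega)\ge\omega\}$. This is indexability. Solving the same identity for $m$ gives the index.

The algorithm and the performance bounds in [3] are separate results, which we do not revisit.

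### D. Related Work

The proof in [3] obtains a threshold policy from convexity and solves for the value function and the discounted passive time. It then compares derivatives with respect to the subsidy in three regions of the threshold. The last region splits according to the sign of the correlation and ends in polynomial inequalities. Le Ny, Dahleh and Feron [4] obtained the discounted results independently, and Niño-Mora [5] studied an index policy for such channels in the same year.

A different proof is due to Niño-Mora [6, Sec. 12.2]. It computes reward and work metrics of threshold policies in four cases, and checks the hypotheses of a general verification theorem based on partial conservation laws. That method was extended to the average criterion in [7]. Related models include the reset processes of Liu, Weber and Zhao [8] and the collapsing bandits of Mate *et al.* [9], for which indexability is deduced from threshold optimality by an induction over belief states.

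Our proof of indexability uses no passive-time or work metric, no derivative in the subsidy, no verification theorem, and no case distinction on the transition probabilities.

Several of its ingredients are borrowed. The affine form of the active value, the comparison at beliefs 0 and 1, the decomposition at the first activation, and the crossing time all appear in [3]. Calibration by a retirement reward is Whittle's device for classical bandits [10]. The vanishing discount method is standard [11], and it is applied at a fixed threshold in [7]. What is new, to our knowledge, is the rescaling in Lemma 1 and its use to recover the subsidy monotonically from the two end points.

### E. Organization

Sections II and III give the model and the definitions. Section IV contains the whole proof for the discounted criterion. Section V treats the average criterion, with the proof in Appendix A, and Section VI concludes. Appendix B matches our formulas with those printed in [3].

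## II. Problem Statement and Restless Bandit Formulation

Indexability and the index are properties of a single arm, so we consider one channel. Its state is 0 (bad) or 1 (good), with arbitrary transition probabilities $p_{01},p_{11}\in[0,1]$. Sensing it in the good state earns its bandwidth $B>0$. Scaling the reward and the subsidy together does not change the optimal actions. We therefore take $B=1$; for general $B$, every index below is multiplied by $B$.

The state of the arm is the belief $\omega\in[0,1]$ that the channel is good. An active arm earns $\omega$ in expectation. It then moves to $p_{11}$ with probability $\omega$, and to $p_{01}$ otherwise. A passive arm moves to

$$T\omega=p_{01}+\rho\,\omega,\qquad \rho=p_{11}-p_{01}\in[-1,1].$$

In particular, $T0=p_{01}$ and $T1=p_{11}$.

## III. Indexability and Index Policies

Fix $0\le\beta<1$, and pay a subsidy $m\in\mathbb R$ in each passive slot. The optimal discounted value $V$ is bounded and satisfies the Bellman equation $V=\max\{V^0,V^1\}$, where

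$$V^0(\omega)=m+\beta V(T\omega),\qquad V^1(\omega)=\omega+\beta\big[\omega V(p_{11})+(1-\omega)V(p_{01})\big]\tag{1}$$

are the values of the passive and active actions. The passive set is $\mathcal P(m)=\{\omega:V^0(\omega)\ge V^1(\omega)\}$.

**Definition 1.** The arm is *indexable* if $\mathcal P(m)$ grows monotonically from $\emptyset$ to $[0,1]$ as $m$ runs over $\mathbb R$. Its *Whittle index* is then $W_\beta(\omega)=\inf\{m:\omega\in\mathcal P(m)\}$.

The bandit is called indexable when all its arms are. Whittle's index policy senses $K$ channels of largest index.

## IV. Whittle's Index under Discounted Reward Criterion

### A. A Normal Form for the Value Function

Setting $\omega=0$ and $\omega=1$ in (1) gives

$$V^0(0)-V^1(0)=m,\qquad V^1(1)-V^0(1)=1-m.\tag{2}$$

For $z\in\mathbb R$ define

$$F_z(\omega)=\sup_{k\ge1}\{(1-\beta^k)z+\beta^kT^k\omega\}.\tag{3}$$

The following two inequalities hold for each term of the supremum, and hence for $F_z$:

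$$F_{z'}(\omega)\ge F_z(\omega)+(1-\beta)(z'-z)\qquad\text{for }z'\ge z,\tag{4}$$

$$|F_z(\omega)-F_z(\omega')|\le\beta|\rho|\,|\omega-\omega'|.\tag{5}$$

**Lemma 1.** *For every subsidy $m$ there are real numbers $a>0$, $b$ and $z$ such that*

$$V^1(\omega)=a\omega+b,\qquad V^0(\omega)=aF_z(\omega)+b\qquad\text{for all }\omega\in[0,1].$$

*Proof.* By (1), $V^1(\omega)=a\omega+b$ for some $a$ and $b$. Substituting the equation $V^0(\omega)=m+\beta\max\{V^1(T\omega),V^0(T\omega)\}$ repeatedly into itself gives

$$V^0(\omega)=\sup_{k\ge1}\Big\{(1-\beta^k)\frac{m}{1-\beta}+\beta^k\big(a\,T^k\omega+b\big)\Big\},\tag{6}$$

since the remainder after $n$ steps differs from the $n$th term by $O(\beta^n)$.

Each term in (6) has slope at most $\beta|a|$ in absolute value, so $|V^0(1)-V^0(0)|\le\beta|a|$. By (2), $V^0(1)-V^0(0)=a-1$. Thus $|a-1|\le\beta|a|$, which forces $a>0$.

Now define $z$ by $m/(1-\beta)=az+b$. Then (6) reads $V^0=aF_z+b$. ∎

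### B. Indexability

**Theorem 1.** *The arm is indexable for all $p_{01},p_{11}\in[0,1]$ and all $\beta\in[0,1)$.*

*Proof.* By Lemma 1,

$$V^0(\omega)-V^1(\omega)=a\big(F_z(\omega)-\omega\big).\tag{7}$$

By (5) this is strictly decreasing in $\omega$, and by (2) it runs from $m$ to $m-1$. Hence $\mathcal P(m)=\emptyset$ for $m<0$, and $\mathcal P(m)=[0,1]$ for $m\ge1$. The identities (2) become

$$aF_z(0)=m,\qquad a\big(1-F_z(1)\big)=1-m.\tag{8}$$

Let $0\le m<m'<1$, with corresponding parameters $z$ and $z'$. If $z'\le z$, then (4) and (8) give

$$\frac{m'}{1-m'}=\frac{F_{z'}(0)}{1-F_{z'}(1)}\le\frac{F_z(0)}{1-F_z(1)}=\frac{m}{1-m},$$

because the numerators are nonnegative and the denominators positive. This contradicts $m<m'$. So $z<z'$, and $F_z<F_{z'}$ everywhere by (4). By (7), $\mathcal P(m)\subseteq\mathcal P(m')$. ∎

### C. Closed-form Expression of the Index

Let $\omega_o=p_{01}/(1-\rho)$ be the stationary belief, with the convention $\omega_o=0$ if $\rho=1$. Then

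$$T^k\omega=\omega_o+\rho^k(\omega-\omega_o).\tag{9}$$

Write $\sigma_k=1+\beta+\dots+\beta^{k-1}$. For a level $\theta\in[0,1]$ define a crossing time and a constant by

$$\ell(\omega)=\inf\{k\ge1:T^k\omega>\theta\},\qquad c=\theta-\beta\max\{\theta,T\theta\},$$

and put

$$f(\omega)=\begin{cases}\sigma_{\ell}\,c+\beta^{\ell}\,T^{\ell}\omega,&\ell=\ell(\omega)<\infty,\\ \theta,&\ell(\omega)=\infty.\end{cases}\tag{10}$$

**Theorem 2.** *The index $W_\beta$ is a continuous, strictly increasing bijection of $[0,1]$, and $\mathcal P(m)=\{\omega:W_\beta(\omega)\le m\}$. It is given by*

$$W_\beta(\theta)=\frac{f(0)}{1+f(0)-f(1)}.\tag{11}$$

*Explicitly, $W_\beta(\theta)=\theta$ if $\theta<\min\{p_{01},p_{11}\}$ or $\theta\ge\max\{p_{01},p_{11}\}$. The remaining values are as follows.*

- *Case 1: Positively correlated channel ($p_{11}\ge p_{01}$).*

$$W_\beta(\theta)=\begin{cases}\dfrac{\sigma_{L+1}c+\beta^{L+1}y}{1-\beta p_{11}+\beta\sigma_Lc+\beta^{L+1}y},&p_{01}\le\theta<\omega_o,\\[3mm] \dfrac{\theta}{1-\beta p_{11}+\beta\theta},&\omega_o\le\theta<p_{11},\end{cases}\tag{12}$$

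*where $L=\min\{k\ge0:T^kp_{01}>\theta\}$ and $y=T^Lp_{01}$.*

- *Case 2: Negatively correlated channel ($p_{11}<p_{01}$).*

$$W_\beta(\theta)=\begin{cases}\dfrac{c+\beta p_{01}}{1+\beta p_{01}-\beta c-\beta^2\,Tp_{11}},&p_{11}\le\theta<Tp_{11},\\[3mm] \dfrac{(1-\beta)\theta+\beta p_{01}}{1+\beta(p_{01}-\theta)},&Tp_{11}\le\theta<p_{01}.\end{cases}\tag{13}$$

*Proof.* For $m\in[0,1]$, the continuous, strictly decreasing function (7) has a unique zero $\theta(m)$, and $\mathcal P(m)=[0,\theta(m)]$. The inequality $F_z<F_{z'}$ in the proof of Theorem 1 shows that $\theta(m)$ is strictly increasing on $[0,1)$. Also $\theta(m)<1=\theta(1)$ for $m<1$.

A change of $\varepsilon$ in $m$ changes the value of any policy by at most $|\varepsilon|/(1-\beta)$. So for fixed $\omega$, the difference (7) is continuous in $m$. It is nonpositive at $m=0$ and nonnegative at $m=1$, and therefore vanishes for some $m\in[0,1]$. Thus $m\mapsto\theta(m)$ is an increasing bijection of $[0,1]$, and $W_\beta$ is its inverse. This proves the first sentence of the theorem.

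Next fix $\theta$ and take $m=W_\beta(\theta)$, so that $F_z(\theta)=\theta$. Separating the term $k=1$ in (3) gives

$$F_z(\omega)=(1-\beta)z+\beta\max\{T\omega,F_z(T\omega)\}.$$

The maximum equals $T\omega$ if $T\omega>\theta$, and $F_z(T\omega)$ otherwise. Iterating up to time $\ell=\ell(\omega)$, we get

$$F_z(\omega)=(1-\beta^{\ell})z+\beta^{\ell}T^{\ell}\omega,\tag{14}$$

which is read as $F_z(\omega)=z$ when $\ell=\infty$. We find $z$ by taking $\omega=\theta$ and using (9).

- If $\theta\ge\omega_o$, then $\ell(\theta)=\infty$. Hence $z=\theta$.
- If $\theta<\omega_o$, then $\ell(\theta)=1$. Hence $(1-\beta)z=\theta-\beta T\theta$. In this case every $\ell(\omega)$ is finite, since $\limsup_kT^k\omega\ge\omega_o$.

In both cases $(1-\beta)z=c$, and (14) says that $F_z=f$. Adding the two identities in (8) gives

$$1/a=1+f(0)-f(1).\tag{15}$$

The first identity in (8) is now (11).

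It remains to read off $\ell(0)$ and $\ell(1)$. All values of $T$ lie between $p_{01}$ and $p_{11}$. If $\rho\ge0$, then (9) gives $T^k0\le\omega_o\le p_{11}$. If $\rho<0$, it gives $\max_{k\ge1}T^k1=Tp_{11}\le p_{01}$. Hence:

| Range of $\theta$ | $\ell(0),\ \ell(1)$ | $f(0)$ | $f(1)$ |
|---|---|---|---|
| $\theta<\min\{p_{01},p_{11}\}$ | $1,\ 1$ | $(1-\beta\rho)\theta$ | $(1-\beta\rho)\theta+\beta\rho$ |
| Case 1, $p_{01}\le\theta<\omega_o$ | $L+1,\ 1$ | $\sigma_{L+1}c+\beta^{L+1}y$ | $c+\beta p_{11}$ |
| Case 1, $\omega_o\le\theta<p_{11}$ | $\infty,\ 1$ | $\theta$ | $(1-\beta)\theta+\beta p_{11}$ |
| Case 2, $p_{11}\le\theta<Tp_{11}$ | $1,\ 2$ | $c+\beta p_{01}$ | $(1+\beta)c+\beta^2Tp_{11}$ |
| Case 2, $Tp_{11}\le\theta<p_{01}$ | $1,\ \infty$ | $(1-\beta)\theta+\beta p_{01}$ | $\theta$ |
| $\theta\ge\max\{p_{01},p_{11}\}$ | $\infty,\ \infty$ | $\theta$ | $\theta$ |

Substitution in (11) gives the stated expressions. ∎

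Since $W_\beta$ is strictly increasing, we also recover the equivalence on which the optimality results of [3] rest.

**Corollary 1.** *For stochastically identical arms, Whittle's index policy is the myopic policy, which senses $K$ channels of largest belief.*

## V. Whittle's Index under Average Reward Criterion

In this section $\rho<1$. This excludes only the channel in which both states are absorbing; [3] sets aside all channels with absorbing states.

### A. The Optimality Equation

Under the average criterion, the two actions are compared through the equation

$$J+h(\omega)=\max\{h^0(\omega),h^1(\omega)\},\tag{16}$$

where

$$h^0(\omega)=m+h(T\omega),\qquad h^1(\omega)=\omega+\omega h(p_{11})+(1-\omega)h(p_{01}).$$

The passive set of a solution $(J,h)$ is $\{\omega:h^0(\omega)\ge h^1(\omega)\}$.

If $h$ is bounded, the policy that is passive exactly on this set is average optimal. Indeed, let $R(t)$ be the reward in slot $t$, including any subsidy. Under any policy, $R(t)+h(\omega(t+1))-h(\omega(t))$ has conditional mean at most $J$, with equality when the action attains the maximum in (16). Averaging over $t$ proves optimality in expectation. The strong law for bounded martingale differences gives it almost surely as well.

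Solutions of (16) need not be unique. As in [3], the passive sets in Definition 1 are selected by letting the discount factor tend to 1.

### B. Indexability and Whittle's Index

**Theorem 3.** *The limit $W=\lim_{\beta\uparrow1}W_\beta$ exists and is continuous and nondecreasing. For every $m$, equation (16) has a bounded solution whose passive set is $\{\omega:W(\omega)\le m\}$. Thus the arm is indexable under the average criterion, with Whittle index $W$.*

*Explicitly, $W(\theta)=\theta$ if $\theta<\min\{p_{01},p_{11}\}$ or $\theta\ge\max\{p_{01},p_{11}\}$. With $L$ and $y$ as in Theorem 2, the remaining values are as follows.*

- *Case 1: Positively correlated channel.*

$$W(\theta)=\begin{cases}\dfrac{(L+1)(\theta-T\theta)+y}{1-p_{11}+L(\theta-T\theta)+y},&p_{01}\le\theta<\omega_o,\\[3mm] \dfrac{\theta}{1-p_{11}+\theta},&\omega_o\le\theta<p_{11}.\end{cases}$$

- *Case 2: Negatively correlated channel.*

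$$W(\theta)=\begin{cases}\dfrac{p_{01}+\theta-T\theta}{1+p_{01}-Tp_{11}+T\theta-\theta},&p_{11}\le\theta<\omega_o,\\[3mm] \dfrac{p_{01}}{1+p_{01}-\max\{\theta,Tp_{11}\}},&\omega_o\le\theta<p_{01}.\end{cases}$$

The proof is in Appendix A. It rests on the fact that, at a fixed level $\theta$, the expression (10) is a polynomial in $\beta$.

For $0\le m<1$, the optimal policy in Theorem 3 has threshold $\max\{\omega:W(\omega)=m\}$, so it is the policy selected in [3]. By Theorem 2, its action at any $\omega$ with $W(\omega)\ne m$ is also the optimal discounted action for all $\beta$ close enough to 1. Corollary 1 continues to hold when ties in the index are broken in favor of the larger belief.

## VI. Conclusion

For a two-state channel, the active value has two coefficients, and both can be removed by a choice of origin and unit. What remains is a one-parameter family of stopping problems that is monotone in its parameter. The two beliefs at which sensing gives no information tie that parameter to the subsidy. This yields both indexability and the index, and the average reward results follow by setting $\beta=1$ in the resulting expressions.

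## Appendix A: Proof of Theorem 3

**The limit.** Fix $\theta$. The crossing times do not depend on $\beta$, so each $f(\omega)$ in (10) is a polynomial in $\beta$. For $\beta<1$ we have $f=F_z$. Hence for all $\beta\in[0,1]$,

$$f(\theta)=\theta,\qquad |f(\omega)-f(\omega')|\le|\rho|\,|\omega-\omega'|.\tag{17}$$

At $\beta=1$, the denominator $1+f(0)-f(1)$ is bounded away from zero uniformly in $\theta$. If $\rho\ge0$, it is at least $1-\rho$ by (17). If $\rho<0$, it is at least 1 by the table, since $c=\min\{0,\theta-T\theta\}\le0$ and $Tp_{11}\le p_{01}$.

So $W$ exists and is obtained by putting $\beta=1$ in Theorem 2, which gives the stated formulas. As a limit of the $W_\beta$, it is nondecreasing, with $W(0)=0$ and $W(1)=1$.

**Continuity.** Split the second range of the table according to the value of $L$. On each of the resulting intervals $W$ is continuous. The expressions for two adjacent intervals agree at their common end point when $\beta<1$, because $W_\beta$ is continuous. They therefore agree at $\beta=1$.

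The intervals can accumulate only at $\omega_o$, from the left, when $0<\rho<1$. There $\theta\ge T^{L-1}p_{01}=(1-\rho^L)\omega_o$, so

$$0<T\theta-\theta=(1-\rho)(\omega_o-\theta)\le\rho^L.$$

As $\theta\uparrow\omega_o$ we have $L\to\infty$, so $L(\theta-T\theta)\to0$ and $y\to\omega_o$. Hence $W(\theta)\to\omega_o/(1-p_{11}+\omega_o)=W(\omega_o)$.

**A solution for each level.** Fix $\theta$, and apply Lemma 1 with $\beta<1$ and $m=W_\beta(\theta)$. Put

$$h(\omega)=V(\omega)-b=a\max\{\omega,f(\omega)\},\qquad J=(1-\beta)b=m-ac.$$

Subtracting $\beta b$ from the two equations in (1) gives

$$m+\beta h(T\omega)=J+af(\omega),\qquad \omega+\beta\big[\omega h(p_{11})+(1-\omega)h(p_{01})\big]=J+a\omega.$$

Let $\beta\uparrow1$. By (15), $a$ has a finite positive limit, so every quantity above converges pointwise. The limit is a bounded solution of (16) with subsidy $W(\theta)$, and it satisfies

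$$h^0(\omega)-h^1(\omega)=a\big(f(\omega)-\omega\big).$$

By (17), this difference is nonnegative on $[0,\theta]$ and nonpositive on $[\theta,1]$.

**The passive sets.** For $m\in[0,1]$, use the solution at the largest $\theta$ with $W(\theta)=m$, which exists by continuity. Then $[0,\theta]=\{\omega:W(\omega)\le m\}$, and it remains to show that $f(\omega)<\omega$ for $\omega>\theta$.

If $|\rho|<1$, this follows from (17). If $\rho=-1$, then $T\omega=1-\omega$ and $W=1$ on $[\frac12,1]$. So either $\theta=1$ and there is nothing to prove, or $\theta<\frac12$. In the latter case $c=2\theta-1<0$, and each $\omega>\theta$ has $\ell(\omega)\in\{1,2\}$. Then $f(\omega)$ equals $2\theta-\omega$ or $\omega+2c$, and both are less than $\omega$.

For $m<0$, keep the solution at $\theta=0$. Lowering the subsidy lowers only $h^0$, so (16) still holds and the passive set is empty. For $m>1$, take the solution at $\theta=1$ and add $m-1$ to $J$. Then (16) holds and the passive set is $[0,1]$. ∎

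## Appendix B: Agreement with the Formulas of Liu and Zhao

This appendix is not used in the proofs.

In [3] the point $\theta=\min\{p_{01},p_{11}\}$ is assigned to the range where the index equals $\theta$. This agrees with our formulas, since the index is continuous and vanishes at 0. The average reward expressions agree directly, once an unmatched parenthesis in Case 1 of [3, Theorem 4] is closed. Only the discounted expressions involving the constants $C_1,\dots,C_4$ of [3, Theorem 2] need conversion.

*Case 1, $p_{01}<\theta<\omega_o$.* Put $Q=1-\beta p_{11}$ and $E=Q(1-\beta^{L+1})+(1-\beta)\beta^{L+1}y$. The expression in [3] is

$$\frac{c+\beta(1-\beta)C_2(Q-c)}{Q-\beta C_1(Q-c)},\qquad C_1=\frac{Q(1-\beta^L)}{E},\qquad C_2=\frac{\beta^Ly}{E}.$$

Multiplying the numerator and denominator by $E/((1-\beta)Q)$ turns them into $\sigma_{L+1}c+\beta^{L+1}y$ and $Q+\beta\sigma_Lc+\beta^{L+1}y$. This is the first line of (12).

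*Case 2, $p_{11}<\theta<Tp_{11}$.* Put $u=c+\beta p_{01}$, $R=1-\beta+\beta p_{01}$ and $E'=1+(1+\beta)\beta p_{01}-\beta^2Tp_{11}$. The expressions in [3] on the two sides of $\omega_o$ both read

$$\frac{(1-\beta+\beta C_4)\,u}{R-\beta C_3u},\qquad C_3=\frac{R}{E'},\qquad C_4=\frac{\beta(1-\beta)Tp_{11}+\beta^2p_{01}}{E'}.$$

Since $1-\beta+\beta C_4=R/E'$, this equals $u/(E'-\beta u)$, which is the first line of (13).

## References

[1] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, pp. 148–177, 1979.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access," arXiv:0810.4658, 2008. Journal version: *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010. Theorem numbers refer to the arXiv version.

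[4] J. Le Ny, M. Dahleh, and E. Feron, "Multi-UAV dynamic routing with partial observations using restless bandit allocation indices," in *Proc. American Control Conference*, 2008.

[5] J. Niño-Mora, "An index policy for dynamic fading-channel allocation to heterogeneous mobile users with partial observations," in *Proc. 4th Euro-NGI Conference on Next Generation Internet Networks*, 2008, pp. 231–238.

[6] J. Niño-Mora, "A verification theorem for threshold-indexability of real-state discounted restless bandits," *Math. Oper. Res.*, vol. 45, no. 2, 2020; arXiv:1902.09318.

[7] J. Niño-Mora, "Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis," arXiv:2607.22557, 2026.

[8] K. Liu, R. Weber, and Q. Zhao, "Indexability and Whittle index for restless bandit problems involving reset processes," in *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, 2011, pp. 7690–7696.

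[9] A. Mate, J. A. Killian, H. Xu, A. Perrault, and M. Tambe, "Collapsing bandits and their application to public health interventions," arXiv:2007.04432, 2020.

[10] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, pp. 143–149, 1980.

[11] S. M. Ross, *Introduction to Stochastic Dynamic Programming*. Academic Press, 1983.
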